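\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Consensus Planning with Random Costs:\\ A Threshold at Half the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In consensus planning, a coordinator minimizes the total cost of agents that it reaches through primal, dual, or proximal interfaces. With deterministic costs, any mix of interfaces can be coordinated. We ask whether this remains true when each agent answers from a randomly drawn scenario, redrawn after $k$ queries, and the goal is to minimize expected cost. For primal agents, $k=1$ suffices. We show that as soon as one agent is dual, or proximal with a fixed penalty, the optimal plan in $\R^n$ can be learned if and only if $k>n/2$. For $k\le n/2$, two smooth and strongly convex instances with different optimal plans produce identically distributed replies under every adaptive protocol. For fixed $k>n/2$, the minimax error after $N$ scenarios is $N^{-1/\max\{n,2\}}$ up to logarithmic factors. For $n\ge3$, order $\log N$ queries per scenario are necessary and sufficient to recover the rate $N^{-1/2}$ of primal agents.
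\end{abstract}

\section{Introduction}

\paragraph{Consensus Planning.}
Systems that must agree on a plan often expose different interfaces. A \emph{primal} agent reports its marginal cost at a proposed plan. A \emph{dual} agent reports its preferred plan at a proposed price. A \emph{proximal} agent does the same under a quadratic penalty for leaving a reference plan. Maggiar, Dicker and Mahoney \cite{mdm} showed that one algorithm, 3ACP, coordinates any mix of the three.

\paragraph{Problem.}
That result assumes that an agent uses the same cost function at every call. Suppose instead that its cost depends on a scenario, such as a sampled demand path, and that the plan should be best on average. The interfaces now behave differently. The average of the marginal costs is the marginal of the average cost, so a primal agent is merely noisy. The average of the preferred plans is generally not the preferred plan for the average cost, so a dual agent is biased.

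The coordinator may try to remove the bias. It can use the whole distribution of the replies, and it may be allowed several queries before the scenario changes. We ask: \emph{how many queries must each scenario answer for the optimal plan to be learnable at all?} It is not clear that any finite number is enough, since finitely many price queries need not reveal the marginal cost of a non-quadratic scenario at the plan of interest.

\paragraph{Main contributions.}
For plans in $\R^n$, the answer is exactly $\lfloor n/2\rfloor+1$. It does not depend on the condition number, on the number of agents, or on the size of the fixed proximal penalties. We give an algorithm that uses this many queries, and we prove that no protocol can use fewer. We also determine the minimax rate above the threshold up to logarithms, and bound the irreducible error below it. Table~\ref{tab} summarizes the results.

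\begin{table}[h]
\centering
\caption{Minimax error in the plan after $N$ scenarios per agent.}\label{tab}
\begin{tabular}{lll}
\toprule
Agents & Queries per scenario & Error\\
\midrule
All primal (classical) & $k\ge1$ & $N^{-1/2}$\\
Some dual or proximal & $k\le n/2$ & does not tend to zero\\
Some dual or proximal & fixed $k>n/2$ & $N^{-1/\max\{n,2\}}$, up to logarithms\\
Some dual or proximal & $k\ge C\log N$ & $N^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Consensus Problem}

Fix $0<\mu<\beta$ and $\sigma>0$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions $g:\R^n\to\R$ with $\beta$-Lipschitz gradient and $\|\nabla g(0)\|\le\sigma$. An \emph{instance} assigns to each agent $i=1,\dots,M$ a probability law $P_i$ on $\mathcal F$, and a \emph{scenario} is a draw from that law. The optimal plan is
\[
z^*=\arg\min_z\ \sum_{i=1}^M\E_{g\sim P_i}[g(z)-g(0)].
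\]
Write $B_t$ for the closed ball of radius $t$ about the origin, and set $R=\sigma/\mu$ and $\Gamma=\sigma+\beta R$. Strong convexity gives $z^*\in B_R$, and every $g\in\mathcal F$ satisfies $\|\nabla g\|\le\Gamma$ on $B_R$.

\subsection{Agents}

We use the interfaces of \cite{mdm}. An agent whose current scenario is $g$ replies as follows.
\begin{description}
\item[Primal Agents:] given $z$, the reply is $\nabla g(z)$.
\item[Dual Agents:] given $\lambda$, the reply is $\arg\min_x\{g(x)-\lambda^Tx\}$.
\item[Proximal Agents:] given $(\lambda,z)$, the reply is $\arg\min_x\{g(x)-\lambda^Tx+\frac{\rho_i}2\|x-z\|^2\}$.
\end{description}
The penalty $\rho_i$ is constant throughout the run, as it is in 3ACP. Section~\ref{sec:rho} considers varying it.

The last two interfaces can be treated together by setting $\rho_i=0$ for dual agents. Dropping the index $i$, let
\[
f=g+\tfrac\rho2\|\cdot\|^2,\qquad a=\mu+\rho,\qquad b=\beta+\rho,\qquad \kappa=b/a.
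\]
The reply depends only on $w=\lambda+\rho z$, which we call the price, and equals
\[
X(w)=(\nabla f)^{-1}(w)=\nabla f^*(w),
\]
where $f^*$ is the convex conjugate. The map $X$ is $1/a$-Lipschitz. Its Jacobian $Q$ exists almost everywhere, is symmetric, and satisfies $I/b\preceq Q\preceq I/a$.

\subsection{Previous Work}

For primal agents, the problem is classical stochastic approximation \cite{njls}. Stochastic proximal point methods \cite{bianchi,asiduchi} converge by letting $\rho\to\infty$, which makes a proximal agent nearly primal. A dual agent can imitate a primal one through an inner price iteration on each scenario. Randomized truncation can remove the bias of such iterations \cite{rhee,asi}, but it places no bound on the number of queries a scenario may receive. We know of no earlier consistency result in general dimension when this number is bounded, and of no earlier threshold for it.

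Econometrics studies related identification questions from one observation per individual. Hausman and Newey \cite{hn} show that average consumer surplus is not identified under general heterogeneity with income effects. Masten \cite{masten} shows that the joint law of the random coefficients in a system of simultaneous equations is not identified. Maes and Malhotra \cite{mm} use Slutsky symmetry to identify average substitution effects. Our agents have no income effects. The difficulty is that we average at a common quantity while we can only set prices.

For quadratic costs, a price query is a matrix--vector product. Lower bounds for inverses and their traces in that model appear in \cite{bhsw,chewi,dem}, and we borrow the technique of conditioning a rotation-invariant matrix on adaptive queries from \cite{bhsw}. Those results concern a single matrix. Our coordinator sees arbitrarily many independent draws, so we need the laws of the replies to be exactly equal. Factors of two related to ours occur in Gauss quadrature, where $j$ products give $2j$ spectral moments \cite{gm}, and in the $n/2$ quantum query bound for the trace over a finite field \cite{chl}.

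\subsection{Motivating Examples}

The model describes a planning system that solves its subproblem on a demand sample, where the sample can be held fixed for only $k$ calls. It also describes a large population of sellers or customers, each of whom answers at most $k$ price quotes.

The bias is visible with a single dual agent and $n=1$. Let its cost be $\frac12(x-1)^2$ or $\frac32(x+1)^2$ with equal probability, so that $z^*=-1/2$. The prices in 3ACP sum to zero, so this agent is always offered the price $0$. Its replies are $\pm1$, and their running average tends to $0$.

\section{Algorithm}

\subsection{Derivation}

It suffices to build a nearly unbiased estimator of $\nabla f(z)=X^{-1}(z)$ from a few values of $X$. We do so in two steps.

\paragraph{Marginal cost as an integral over prices.}
Averaging $X^{-1}$ near $z$ and changing variables gives an integral over prices with weight $\det Q$. Integrating by parts replaces the determinant with the adjugate $\adj Q=(\det Q)Q^{-1}$, whose entries have degree only $n-1$. This saves a query in odd dimension and also reduces the variance. With $|\cdot|$ denoting volume, define
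\[
\Phi_\delta(y)=\frac{y}{n|B_1|\max\{\|y\|,\delta\}^n}.
\]
The resulting identity is a variant of Kronecker's integral for the degree of a map.

\begin{lemma}\label{lem:int}
Let $Y$ be a smooth diffeomorphism of $\R^n$ with $\det DY>0$, and let $\zeta:\R^n\to\R^n$ be smooth and compactly supported. Then
\[
\frac1{|B_\delta|}\int_{z+B_\delta}\zeta(Y^{-1}(x))\,dx=-\int D\zeta(w)\,\adj(DY(w))\,\Phi_\delta(Y(w)-z)\,dw.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:int}.\end{proof}

\paragraph{The adjugate from half of the directions.}
A query at $w$ and $j$ queries near $w$ approximately reveal $Q(w)$ in $j$ directions. Because $Q$ is symmetric, half of the directions are enough to estimate its adjugate without bias.

\begin{lemma}\label{lem:adj}
Let $j=\lfloor n/2\rfloor$. There are matrices $A_1,\dots,A_L\in\R^{n\times j}$ and polynomial maps $\Pi_1,\dots,\Pi_L:\R^{n\times j}\to\R^{n\times n}$ such that, for every symmetric $Q$,
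\[
\adj Q=\frac1L\sum_{l=1}^L\Pi_l(QA_l).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:adj}.\end{proof}

\subsection{Formulation}

Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $B_1$ and vanishes outside $B_2$. For a dual or proximal agent, let $\Lambda=\sigma+bR+b+\kappa$ and $\zeta(w)=\chi(w/\Lambda)\,w$. Given $z\in B_R$ and $\delta\in(0,1/2]$, the coordinator forms an estimate $\hat G$ of each agent's marginal cost.
\begin{description}
\item[Primal Agents:] Query $z$, and set $\hat G=\nabla g(z)$.
\item[Dual and Proximal Agents:] Let $J=\lceil\delta^{-2n}\rceil$. Draw $w\in B_{2\Lambda}$, $l\in\{1,\dots,L\}$ and $s\in\{1,\dots,J\}$ uniformly and independently, and let $h=2^{-s}\delta$. Query $w$, and query $w+hv$ for each column $v$ of $A_l$. Let $\Delta$ be the matrix with columns $(X(w+hv)-X(w))/h$, and set
\begin{equation}\label{eq:est}
\hat G=-|B_{2\Lambda}|\,D\zeta(w)\,\Pi_l(\Delta)\,\Phi_\delta(X(w)-z)-\rho z.
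\end{equation}
\end{description}

\begin{algorithm}[h]
\caption{Consensus planning with random costs}\label{alg}
\begin{algorithmic}
\State Set $z^1=0$ and $\delta=\frac12N^{-1/\max\{n,2\}}$.
\For{$t=1,\dots,N$}
\State From a fresh scenario of each agent $i$, form the estimate $\hat G_i^t$ at $z^t$.
\State Let $z^{t+1}$ be the projection of $z^t-\frac{2}{\mu(t+1)M}\sum_i\hat G_i^t$ onto $B_R$.
\EndFor
\State Return $z^{N+1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Comments}

Each scenario receives at most $\lfloor n/2\rfloor+1$ queries. The prices depend neither on earlier replies nor on $z$, so the data from dual and proximal agents can be collected in advance.

The step $h$ is random because we assume no continuity of $Q$. Finite differences may be inaccurate at any one scale, but they are accurate in mean square at most scales. This is the principle behind Dorronsoro's theorem \cite{dor}, of which we prove the elementary case that we need.

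\section{Convergence}

\subsection{Overview of Results}

Section~\ref{sec:plain} determines when convergence to $z^*$ is possible. Section~\ref{sec:rate} gives the rate for a fixed number of queries per scenario. Section~\ref{sec:long} lets that number grow.

\subsection{Preliminaries and Assumptions}

A \emph{protocol} runs for $N$ rounds. In each round, every agent draws a new independent scenario and answers at most $k\ge1$ queries about it exactly. Each query, and the final output $\hat z$, may be any measurable function of all earlier replies and of the coordinator's own randomness. The coordinator knows $\mu,\beta,\sigma$, the interfaces and the penalties. Define
\[
\err(N,k)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \big(\E\|\hat z-z^*\|^2\big)^{1/2}.
\]

\begin{assumption}\label{ass}
At least one agent is dual or proximal.
\end{assumption}

Let $\bar\kappa$ be the largest value of $\kappa$ among these agents. Positive constants $c,C$ may depend on $n,M,\mu,\beta,\sigma$ and the penalties, and may change from line to line. They depend on $k$ only when a subscript says so.

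\begin{proposition}\label{prop:est}
For every $g\in\mathcal F$, $z\in B_R$ and $\delta\in(0,1/2]$, the estimate \eqref{eq:est} satisfies
\[
\|\E\hat G-\nabla g(z)\|\le C\delta,\qquad
\E\|\hat G\|^2\le Cv_n(\delta),\qquad
v_n(\delta)=\begin{cases}1,&n=1,\\ \log(1/\delta),&n=2,\\ \delta^{2-n},&n\ge3.\end{cases}
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

\subsection{Plain Convergence}\label{sec:plain}

\begin{theorem}[Threshold]\label{thm:main}
Under Assumption~\ref{ass},
\[
\lim_{N\to\infty}\err(N,k)=0\quad\Longleftrightarrow\quad k>n/2.
\]
If $k\le n/2$, there are two instances with different optimal plans under which every protocol, of any length, has the same law of queries and replies.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The hard scenarios are built from a random orthogonal matrix $U$ of size $n+1$, and the two instances differ in the sign of $\det U$. A price query reveals one product with $U$ and one with $U^T$. If $2k\le n$, some direction remains unexplored, and a reflection in that direction changes the determinant without changing any reply. The expected cost nevertheless depends on the determinant.

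\subsection{Sublinear Convergence}\label{sec:rate}

\begin{theorem}[Minimax Rate]\label{thm:rate}
Let Assumption~\ref{ass} hold, and let $k>n/2$ and $N\ge2$. Then
\begin{align*}
cN^{-1/2}&\le\err(N,k)\le CN^{-1/2}, && n=1,\\
cN^{-1/2}&\le\err(N,k)\le C(N^{-1}\log N)^{1/2}, && n=2,\\
c_k\,(N\log^{k-1}N)^{-1/n}&\le\err(N,k)\le CN^{-1/n}, && n\ge3.
\end{align*}
Algorithm~\ref{alg} attains the upper bounds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

Thus the smallest $k$ that permits convergence already gives the best exponent available to any fixed $k$. The reason is that a fixed number of price queries steers a reply to within $\delta$ of a given plan with probability only about $\delta^n$.

\subsection{Recovering the Primal Rate}\label{sec:long}

\begin{theorem}[Many Queries per Scenario]\label{thm:long}
Under Assumption~\ref{ass}, for all $N,k\ge1$,
\begin{equation}\label{eq:long}
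\frac{c}{\sqrt N}\le\err(N,k)\le\frac\Gamma\mu\Big(\frac2{\sqrt N}+\sqrt{1+\bar\kappa}\;e^{-k/(2\sqrt{\bar\kappa})}\Big).
\end{equation}
If $n\ge3$, then also $\err(N,k)\ge c\,(C^kN)^{-2/5}$. Hence $\err(N,k_N)=O(N^{-1/2})$ holds when $k_N\ge\sqrt{\bar\kappa}\log N$, and for $n\ge3$ it requires $k_N=\Omega(\log N)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:long}.\end{proof}

\section{Practical Considerations}

\subsection{Varying the Penalty}\label{sec:rho}

By Theorem~\ref{thm:main}, no fixed penalty removes the threshold, however large it is. A finite menu of penalties does.

\begin{proposition}\label{prop:rho}
Suppose that every non-primal agent lets the coordinator choose among $n+1$ distinct nonnegative penalties. Then one query per scenario suffices for a root mean square error of $O(N^{-1/(n+2)})$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:rho}.\end{proof}

\subsection{Precision and Constants}

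Algorithm~\ref{alg} settles what the replies determine, but it is not designed for numerical use. It takes very small finite differences of exact replies, and we have not controlled how its constants grow with $n$. If the Jacobians $Q$ are uniformly Lipschitz, the single step $h=\delta^{n+1}$ suffices, by \eqref{eq:diff} below. When a scenario can be held for $\sqrt{\bar\kappa}\log N$ queries, the method behind \eqref{eq:long} is preferable, since its bound is free of $n$.

\section{Example: Quadratic Agents}

Except in the boundary case $n=2k$, we can exhibit the obstruction with quadratic costs and bound its size explicitly.

\begin{proposition}\label{prop:quad}
Let Assumption~\ref{ass} hold and let $n\ge2k+1$. For every $N$, even if all scenarios are known to be quadratic,
\[
\err(N,k)\ge\frac{\sigma(\beta-\mu)}{2(2k+1)M\beta^2}\left(\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}\right)^{2k}.
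\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:quad}.\end{proof}

Together with \eqref{eq:long}, this describes the error that remains with unlimited data. For $\bar\kappa\ge2$ and $k<n/2$, it is $\exp(-\Theta(k/\sqrt{\bar\kappa}))$ up to the displayed prefactors. Once $k>n/2$, it is zero.

\section{Conclusion}

With random costs, the choice of interface determines whether consensus on the optimal plan can be reached. One dual or fixed-penalty proximal agent raises the required number of queries per scenario from $1$ to $\lfloor n/2\rfloor+1$. For $n\ge3$ and any fixed number of queries above that threshold, it also lowers the exponent of the rate from $1/2$ to $1/n$. We leave open the exact logarithmic factors in Theorem~\ref{thm:rate}, the rate under noisy replies, and the threshold for menus of between $2$ and $n$ penalties.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:int}}\label{app:int}

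The field $\Phi_\delta$ is Lipschitz. Its divergence is $1/|B_\delta|$ inside $B_\delta$ and $0$ outside. Since $\zeta\circ Y^{-1}$ is smooth and compactly supported, integration by parts shows that the left side equals
\[
-\int D(\zeta\circ Y^{-1})(x)\,\Phi_\delta(x-z)\,dx.
\]
Substitute $x=Y(w)$. Then $D(\zeta\circ Y^{-1})(x)=D\zeta(w)DY(w)^{-1}$ and $dx=\det DY(w)\,dw$, which gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:adj}}\label{app:adj}

For $n=1$, the adjugate is the constant $1$. Let $n\ge2$ and $d=n-1$, so that $j=\lceil d/2\rceil$. The entries of the symmetric matrix $\adj Q$ are fixed linear combinations of finitely many values $e^T(\adj Q)e$ with $\|e\|=1$. It therefore suffices to write each such value as a finite sum of polynomials, each in a single product $QA$ with $A\in\R^{n\times j}$.

Let the columns of $W\in\R^{n\times d}$ be an orthonormal basis of $e^\perp$. Then $e^T(\adj Q)e=\det H$, where $H=W^TQW$. Let $\mathcal O$ be the nonempty open set of symmetric $d\times d$ matrices with $\lceil d/2\rceil$ positive and $\lfloor d/2\rfloor$ negative eigenvalues.

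The functions $H\mapsto(\tr\Theta H)^d$, $\Theta\in\mathcal O$, span the homogeneous polynomials of degree $d$ on symmetric matrices. Indeed, suppose that a linear functional annihilates all of them. Its value on $H\mapsto(\tr\Theta H)^d$ is a polynomial in $\Theta$ that vanishes on $\mathcal O$, hence everywhere. By polarization, the functional is zero. In particular, $\det H$ is a finite linear combination of these functions.

Every $\Theta\in\mathcal O$ can be written as $YY^T-ZZ^T$ with $Y,Z\in\R^{d\times j}$. By symmetry of $H$,
\[
\tr\Theta H=\tr\big((Y-Z)^TH(Y+Z)\big)=\tr\big((Y-Z)^TW^TQA\big),\qquad A=W(Y+Z).
\]
Thus $(\tr\Theta H)^d$ is a polynomial in $QA$. \qed

\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}

\begin{description}
\item[Second moment:]
Since $X$ is $1/a$-Lipschitz, $\Delta$ is bounded by a constant. Hence $\|\hat G\|\le C+C\|\Phi_\delta(X(w)-z)\|$. Since $X(\nabla g(0))=0$, the set $X(B_{2\Lambda})-z$ lies in $B_{R'}$, where $R'=1+R+(2\Lambda+\sigma)/a$. The inverse of $X$ is $b$-Lipschitz, so
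\[
\int_{B_{2\Lambda}}\|\Phi_\delta(X(w)-z)\|^2dw\le b^n\int_{B_{R'}}\|\Phi_\delta\|^2\le C\Big(\delta^{2-n}+\int_\delta^{R'}t^{1-n}dt\Big)\le Cv_n(\delta).
\]

\item[A smoothed estimate:]
Let $\eta$ be a smooth probability density supported in $B_1$, and let $\eta_h=h^{-n}\eta(\cdot/h)$. Put $X_h=\eta_h*X$ and $Q_h=DX_h$. The map $X_h$ is the gradient of the smooth function $\eta_h*f^*$, and $I/b\preceq Q_h\preceq I/a$. It is therefore a diffeomorphism of $\R^n$.

We have $\|X_h-X\|\le h/a$ everywhere, and so $\|X_h^{-1}-\nabla f\|\le\kappa h$ everywhere. For $x\in z+B_\delta$, this gives
\[
\|X_h^{-1}(x)-\nabla f(z)\|\le(b+\kappa)\delta.
\]
As $\|\nabla f(z)\|\le\sigma+bR$, the point $X_h^{-1}(x)$ lies in $B_\Lambda$, where $\zeta$ is the identity.

Let $\tilde G$ be \eqref{eq:est} with $X_h(w)$ and $Q_h(w)A_l$ in place of $X(w)$ and $\Delta$. Fix $h$, average over $l$ by Lemma~\ref{lem:adj}, and average over $w$ by Lemma~\ref{lem:int}. The result is the mean of $X_h^{-1}$ on $z+B_\delta$, minus $\rho z$. Therefore
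\[
\|\E\tilde G-\nabla g(z)\|\le(b+\kappa)\delta.
\]

\item[Finite differences:]
The field $\Phi_\delta$ is bounded by $C\delta^{1-n}$ and is $C\delta^{-n}$-Lipschitz. Each $\Pi_l$ is Lipschitz on bounded sets. Hence
\begin{equation}\label{eq:diff}
\|\hat G-\tilde G\|\le C\delta^{1-n}\|\Delta-Q_h(w)A_l\|+C\delta^{-n}h.
\end{equation}
Since $\E h\le\delta/J$, the last term has mean at most $C\delta$.

For the first term, fix a column $v$ of some $A_l$. Let $Y=\chi(\cdot/\Lambda')X$ with $\Lambda'=2\Lambda+1+\|v\|$. Then $Y$ is Lipschitz and compactly supported, and $\|DY\|_{L^2}\le C$. On $B_{2\Lambda}$, the corresponding column of $\Delta-Q_hA_l$ equals
\[
E_h=\frac{Y(\cdot+hv)-Y}{h}-\partial_v(\eta_h*Y).
\]
Its Fourier transform is $m_h\hat Y$, where
\[
m_h(\xi)=\frac{e^{ihv^T\xi}-1}{h}-i\,v^T\xi\,\hat\eta(h\xi),\qquad
|m_h(\xi)|\le C\|\xi\|\min\Big\{h\|\xi\|,\frac1{h\|\xi\|}\Big\}.
\]
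The first bound follows from Taylor's formula and $|\hat\eta(\xi)-1|\le\|\xi\|$. The second follows from $|\hat\eta(\xi)|\le C/\|\xi\|$. Summing two geometric series over $h=2^{-s}\delta$ gives $\sum_s|m_h(\xi)|^2\le C\|\xi\|^2$. By Plancherel's theorem, $\sum_s\|E_h\|_{L^2}^2\le C$.

Since $s$ and $w$ are uniform, it follows that $\E\|\Delta-Q_h(w)A_l\|^2\le C/J\le C\delta^{2n}$. By Cauchy--Schwarz, the first term of \eqref{eq:diff} also has mean at most $C\delta$. \qed
\end{description}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Convergence for $k>n/2$ follows from the upper bounds proved in Appendix~\ref{app:rate}. Let $2k\le n$. We choose one dual or proximal agent, and give every other agent the deterministic cost $\frac\mu2\|x\|^2$. We use the notation of Appendix~\ref{app:orth} with $m=n+1$, and let $e$ be the first coordinate vector of $\R^{n+1}$.

\begin{description}
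\item[Construction:]
Let $\gamma=\sqrt{ab}$. For $\lambda\in\R^n$, define
\[
p(\lambda)=\chi(\lambda)\begin{pmatrix}1\\ \lambda\end{pmatrix},\qquad
u_U(\lambda)=\tfrac12\|\lambda\|^2+\tfrac12\,p(\lambda)^T(S_U-I)\,p(\lambda).
\]
As $r\to0$, $S_U\to I$ uniformly in $U$. Since $p$ is smooth and compactly supported, and $\kappa>1$, we can fix $r>0$ such that for all $U$ and $\lambda$,
\[
\kappa^{-1/2}I\preceq\nabla^2u_U(\lambda)\preceq\kappa^{1/2}I,\qquad
\|\nabla u_U(\lambda)-\lambda\|\le\min\Big\{\frac12,\frac\sigma{2\gamma}\Big\}.
\]
Put $f_U=\gamma u_U^*$. Then $aI\preceq\nabla^2f_U\preceq bI$, and $\|\nabla f_U(x)-\gamma x\|\le\sigma/2$ for every $x$.

\item[The expected costs differ:]
If $\|x\|>2$, then $\nabla u_U(x)=x$, so $f_U(x)=\frac\gamma2\|x\|^2$ for every $U$.

On $B_1$, we have $u_U(\lambda)=\frac12(y^TS_Uy-1)$ with $y=(1,\lambda)$. The minimizer of $u_U$ lies in $B_{1/2}$, so it also minimizes this convex quadratic over all $\lambda$. The minimum of $y^TS_Uy$ subject to $e^Ty=1$ is $1/(e^TS_U^{-1}e)$. Thus
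\[
f_U(0)=-\gamma\min u_U=\frac\gamma2\Big(1-\frac1{e^TS_U^{-1}e}\Big).
\]
By Lemma~\ref{lem:mom}, $\E_\pm f_U(0)=\frac\gamma2(1-\alpha_\mp)$, and these two numbers differ. So $\E_+f_U-\E_-f_U$ is not constant, and there is a point $x_0$ with $\E_+\nabla f_U(x_0)\ne\E_-\nabla f_U(x_0)$.

\item[The optimal plans differ:]
Let $v=\E_+\nabla f_U(x_0)$, and define
\[
g_U(x)=f_U(x+x_0)-v^Tx-\tfrac\rho2\|x\|^2.
\]
Then $\mu I\preceq\nabla^2g_U\preceq\beta I$ and $\|\nabla g_U(0)\|\le\sigma$, so $g_U\in\mathcal F$. The two instances give the chosen agent the scenario $g_U$, with $U\sim\nu_+$ or $U\sim\nu_-$. The expected total gradient at $0$ vanishes in the first instance and not in the second. Hence $z_+^*=0\ne z_-^*$.

\item[The replies have the same law:]
In both instances, the reply to a price $w$ is
\[
\nabla u_U(\lambda)-x_0=\lambda+Dp(\lambda)^T(S_U-I)p(\lambda)-x_0,\qquad\lambda=(w+v)/\gamma.
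\]
It can be computed from $Up(\lambda)$ and $U^Tp(\lambda)$. A round thus uses at most $2k\le m-1$ products. By Lemma~\ref{lem:hide}, its law given the earlier rounds and the coordinator's randomness is the same in both instances. By induction on the rounds, so is the law of the whole run, including $\hat z$. The triangle inequality in $L^2$ gives $\err(N,k)\ge\frac12\|z_+^*-z_-^*\|$ for every $N$. \qed
\end{description}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{description}
\item[Upper bounds:]
Suppose that, given the past, each $\hat G_i^t$ has bias at most $\varepsilon$ as an estimate of $\E_{P_i}\nabla g(z^t)$, and second moment at most $V$. The same then holds for their average. Let $d_t=\E\|z^t-z^*\|^2$ and $\gamma_t=2/(\mu(t+1))$. Nonexpansiveness of the projection, strong convexity, and $2\varepsilon y\le\mu y^2+\varepsilon^2/\mu$ give
\[
d_{t+1}\le(1-\mu\gamma_t)d_t+\gamma_t\varepsilon^2/\mu+\gamma_t^2V.
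\]
Therefore $t(t+1)d_{t+1}\le(t-1)t\,d_t+(2t\varepsilon^2+4V)/\mu^2$. Summing over $t$ yields
\begin{equation}\label{eq:sgd}
d_{N+1}\le\frac{\varepsilon^2}{\mu^2}+\frac{4V}{\mu^2(N+1)}.
\end{equation}
By Proposition~\ref{prop:est}, $d_{N+1}\le C(\delta^2+v_n(\delta)/N)$. The choice of $\delta$ in Algorithm~\ref{alg} gives the three upper bounds.

\item[Two-point bound:]
Suppose that the runs under two instances can be coupled so that their outputs agree with probability at least $1/2$. On that event, the two squared errors sum to at least $\frac12\|z_0^*-z_1^*\|^2$. So one of the two root mean square errors is at least $\frac13\|z_0^*-z_1^*\|$.

Give one agent the cost $\frac\mu2\|x\|^2+\sigma\xi x_1$, where $\xi\in\{-1,1\}$ has mean $\pm1/(4\sqrt N)$. Give the others the cost $\frac\mu2\|x\|^2$. The two laws of the $N$ signs have Kullback--Leibler divergence at most $3/16$, hence total variation distance below $1/2$. The optimal plans are $\sigma/(2M\mu\sqrt N)$ apart. Thus $\err(N,k)\ge cN^{-1/2}$ for all $n$ and $k$.

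\item[Multiscale scenarios:]
For $s\ge0$ and $\theta\in\R^n$, let $\psi_s(x;\theta)=2^{-s}\chi(2^sx)\,\theta^Tx$. Its gradient equals $2^{-s}\theta$ at $0$ and vanishes for $\|x\|\ge2^{1-s}$. Its Hessian has norm at most $C_\chi\|\theta\|$, with $C_\chi$ independent of $s$, and vanishes outside the shell $2^{-s}<\|x\|<2^{1-s}$. These shells are disjoint. Let $\tau=\min\{\sigma/2,(\beta-\mu)/(2C_\chi)\}$. For any integer $J\ge1$ and any $\theta_0,\dots,\theta_J\in B_\tau$,
\[
g(x)=\frac{\mu+\beta}4\|x\|^2+\sum_{s=0}^J\psi_s(x;\theta_s)
\]
belongs to $\mathcal F$.

Give this scenario to one dual or proximal agent, with $\theta_0,\dots,\theta_{J-1}$ independent and uniform on $B_\tau$. Set $\theta_J=0$ in instance $0$, and $\theta_J=\tau e_1$ in instance $1$. The other agents have cost $\frac\mu2\|x\|^2$. The expected total gradient is $M\beta$-Lipschitz and equals $2^{-J}\theta_J$ at $0$. Hence $z_0^*=0$ and $\|z_1^*\|\ge\tau2^{-J}/(M\beta)$.

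\item[Depth of a query:]
Consider one round of instance $0$. Condition on the earlier rounds and on the coordinator's randomness, so that its strategy is deterministic. We may assume that it makes exactly $k$ queries to the chosen agent. Define the \emph{depth} of a price $w$ as the least $t\in\{0,\dots,J\}$ with $\|X(w)\|\ge2^{1-t}$, or as $J+1$ if there is none.

For $t\le J$, let $X_t$ be the reply map obtained by deleting the terms with $s\ge t$. Their gradients vanish for $\|x\|\ge2^{1-t}$. Since replies are unique, $w$ has depth at most $t$ if and only if $\|X_t(w)\|\ge2^{1-t}$. In that case, the reply is $X_t(w)$ in both instances.

Let $T_l$ be the largest depth among the first $l$ queries, with $T_0=0$. By induction on $l$, whenever $t_l\le J$, the event $\{T_1=t_1,\dots,T_l=t_l\}$ is determined by $\theta_0,\dots,\theta_{t_l-1}$. On that event, the same variables determine the first $l$ replies, and hence the next price $w$.

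Let $t=t_l$ and $2\le q\le J+1-t$. If $T_{l+1}=t+q$, then $\|X(w)\|<2^{2-t-q}$, and so
\[
\|w-\nabla f(0)\|\le b\,2^{2-t-q}.
\]
Here $t\le J-1$. Given all the $\theta_s$ with $s\ne t$, the vector $\nabla f(0)=\sum_s2^{-s}\theta_s$ is uniform on a ball of radius $2^{-t}\tau$. With $K=\max\{2,4b/\tau\}^n$, we obtain
\[
\Pr(T_{l+1}=t_l+q\mid T_1=t_1,\dots,T_l=t_l)\le K2^{-nq}.
\]
This bound holds trivially for $q\in\{0,1\}$ and for $q>J+1-t_l$. Multiplying, and summing over the nondecreasing sequences with $t_k=J+1$, gives
\begin{equation}\label{eq:depth}
\Pr(T_k=J+1)\le p_J:=K^k\binom{J+k}{k-1}2^{-nJ}.
\end{equation}

\item[Conclusion:]
Couple the instances by using the same $\theta_0,\dots,\theta_{J-1}$ in corresponding rounds, and the same coordinator randomness. The runs agree unless some round of instance $0$ has $T_k=J+1$. By the two-point bound,
\begin{equation}\label{eq:lower}
Np_J\le\tfrac12\quad\Longrightarrow\quad\err(N,k)\ge\frac{\tau2^{-J}}{3M\beta}.
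\end{equation}
The binomial coefficient in \eqref{eq:depth} is at most $(J+2)^{k-1}$. Take the least $J\ge1$ with $2^{nJ}\ge2NK^k(J+2)^{k-1}$. Then $J\le C_k\log N$, and minimality gives $2^{nJ}\le C_kN\log^{k-1}N$. Substituting in \eqref{eq:lower} completes the proof. \qed
\end{description}

\subsection{Proof of Theorem~\ref{thm:long}}\label{app:long}

For a dual or proximal agent, the function $w\mapsto f^*(w)-z^Tw$ is $1/b$-strongly convex. Its gradient $X(w)-z$ is $1/a$-Lipschitz and costs one query, and its minimizer is $w^*=\nabla g(z)+\rho z$. With $k$ gradient evaluations, Nesterov's method \cite[Section 2.2.1]{nes} gives
\[
\|w_k-w^*\|^2\le(1+\kappa)e^{-k/\sqrt\kappa}\|w_0-w^*\|^2.
\]
Start at $w_0=\rho z$, so that $\|w_0-w^*\|\le\Gamma$. Let $\hat G$ be the projection of $w_k-\rho z$ onto $B_\Gamma$, and use it in Algorithm~\ref{alg}. Then \eqref{eq:sgd} holds with $V=\Gamma^2$ and $\varepsilon=\Gamma\sqrt{1+\bar\kappa}\,e^{-k/(2\sqrt{\bar\kappa})}$. This proves the upper bound in \eqref{eq:long}. The lower bound was proved in Appendix~\ref{app:rate}.

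The derivation of \eqref{eq:depth} and \eqref{eq:lower} holds for every $k$. By the binomial theorem,
\[
\binom{J+k}{k-1}\le4^{k-1}(5/4)^{J+k}\le5^k2^{J/2}.
\]
For $n\ge3$, this gives $p_J\le(5K)^k2^{-5J/2}$. Taking the least $J\ge1$ with $2^{5J/2}\ge2N(5K)^k$ in \eqref{eq:lower} yields $\err(N,k)\ge c\,((5K)^kN)^{-2/5}$. An error of $O(N^{-1/2})$ therefore forces $(5K)^k=\Omega(N^{1/4})$. \qed

\subsection{Proof of Proposition~\ref{prop:rho}}\label{app:rho}

We use the polynomial expansion that underlies Hessian measures \cite{ch}. Let the agent's penalties be $\varrho_0,\dots,\varrho_n$, and let $c_l=\prod_{l'\ne l}(\varrho_l-\varrho_{l'})^{-1}$. For any $n\times n$ matrix $H$, the polynomial $\varrho\mapsto\det(H+\varrho I)$ is monic of degree $n$. Lagrange interpolation gives $\sum_lc_l\det(H+\varrho_lI)=1$.

Let $X_l$ be the reply map for $\varrho_l$. Apply this identity to $H=\nabla^2g(x)$, which exists almost everywhere. In the $l$th term, make the bi-Lipschitz substitution $w=\nabla g(x)+\varrho_lx$. This gives
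\[
\frac1{|B_\delta|}\int_{z+B_\delta}\nabla g(x)\,dx=\sum_{l=0}^n\frac{c_l}{|B_\delta|}\int\mathbf 1\{\|X_l(w)-z\|\le\delta\}\,\big(w-\varrho_lX_l(w)\big)\,dw.
\]
For $z\in B_R$ and $\delta\le1$, each integrand is bounded by a constant. It is supported on a set of volume at most $C\delta^n$ inside a known ball of constant radius. Sampling $l$ uniformly, and $w$ uniformly in that ball, gives a one-query estimate with bias at most $\beta\delta$ and second moment at most $C\delta^{-n}$. Apply \eqref{eq:sgd} with $\delta=N^{-1/(n+2)}$. \qed

\subsection{Proof of Proposition~\ref{prop:quad}}\label{app:quad}

Choose an agent with $\kappa=\bar\kappa$. Use Appendix~\ref{app:orth} with $m=2k+1$ and $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The eigenvalues of $S_U$ then lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Define
\[
H_U=\operatorname{diag}\big(\sqrt{ab}\,S_U^{-1},\,aI_{n-m}\big),\qquad g_U(x)=\tfrac12x^T(H_U-\rho I)x-\sigma x_1,
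\]
so that $g_U\in\mathcal F$. Give every other agent the cost $\frac\mu2\|x\|^2-\sigma x_1$.

The reply $H_U^{-1}(w+\sigma e_1)$ needs one product with $U$ and one with $U^T$. As in Appendix~\ref{app:main}, the instances $U\sim\nu_\pm$ give the same law of $\hat z$. Their optimal plans are
\[
z_\pm^*=\frac{M\sigma}{\sqrt{ab}\,\alpha_\pm-\rho+(M-1)\mu}\,e_1,
\]
with denominators in $(0,M\beta]$. Since $4r\sqrt{ab}/(1-r^2)=\beta-\mu$, Lemma~\ref{lem:mom} gives
\[
\sqrt{ab}\,|\alpha_+-\alpha_-|=\frac{(\beta-\mu)r^{2k}}{2k+1}.
\]
The claim follows from $\err(N,k)\ge\frac12\|z_+^*-z_-^*\|$. \qed

\section{Random Orthogonal Matrices}\label{app:orth}

Let $\nu_\pm$ be Haar measure on $O(m)$ conditioned on $\det U=\pm1$, with expectations $\E_\pm$. For $0<r<1$, define
\[
S_U=\frac{(I-rU)^T(I-rU)}{1-r^2}=\frac{(1+r^2)I-r(U+U^T)}{1-r^2}.
\]
Its eigenvalues lie between $(1-r)/(1+r)$ and $(1+r)/(1-r)$.

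\begin{lemma}\label{lem:hide}
Suppose that an algorithm adaptively requests at most $m-1$ products, each of the form $Uv$ or $U^Tv$. Its transcript has the same law under $\nu_+$ and $\nu_-$.
\end{lemma}
\begin{proof}
Fix the algorithm's randomness, and let $U$ be Haar on $O(m)$. We maintain the following claim. After $t$ products, the transcript determines a subspace $V$ with $\dim V\le t$ and the restriction of $U$ to $V$. Given the transcript, $U$ restricted to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$.

The claim holds initially with $V=\{0\}$. A request for $Uv$ newly reveals exactly the image of the component of $v$ in $V^\perp$. A request for $U^Tv$ newly reveals exactly the preimage of the component of $v$ in $(UV)^\perp$. If that component is zero, nothing changes. Otherwise we condition a uniform isometry on one column or one row, in suitable bases. By invariance, this leaves a uniform isometry between the remaining orthogonal complements, which proves the claim.

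At the end, $\dim V^\perp\ge1$. A reflection in $V^\perp$ preserves the conditional law of $U$ and reverses its determinant. Hence $\det U$ is independent of the transcript.
\end{proof}

\begin{lemma}\label{lem:mom}
There are scalars $\alpha_\pm$ such that, for every unit vector $e$,
\[
\E_\pm S_U^{-1}=\alpha_\pm I,\qquad
\E_\pm\frac1{e^TS_U^{-1}e}=\alpha_\mp,\qquad
\alpha_+-\alpha_-=\frac{4(-1)^{m-1}r^m}{m(1-r^2)}.
\]
\end{lemma}
\begin{proof}
Both laws are invariant under conjugation by $O(m)$, which gives the first identity. Direct multiplication gives
\begin{equation}\label{eq:poisson}
S_U^{-1}=(I-rU)^{-1}+(I-rU^T)^{-1}-I.
\end{equation}

The second identity uses the classical reciprocity of Carath\'eodory functions \cite[Section 3.2]{simon}, which we verify directly. Let $\varphi(U)=e^T(I-rU)^{-1}e$, so that $e^TS_U^{-1}e=2\varphi(U)-1>0$. For $U'=U(I-2ee^T)$, the Sherman--Morrison formula gives $\varphi(U')=\varphi(U)/(2\varphi(U)-1)$. Thus $e^TS_{U'}^{-1}e=1/(e^TS_U^{-1}e)$. The identity follows because $U\mapsto U'$ exchanges $\nu_+$ and $\nu_-$.

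For the third identity, let $s_\pi(U)$ be the Schur polynomial of the partition $\pi$ evaluated at the eigenvalues of $U$. It vanishes if $\pi$ has more than $m$ parts. We use three standard facts \cite[Sections I.3 and VII.3]{mac}.
\begin{itemize}
\item For $q\ge1$, $\tr U^q=\sum_{l=0}^{q-1}(-1)^ls_{(q-l,1^l)}(U)$.
\item If $\pi$ has at most $m$ parts, then $(\det U)\,s_\pi(U)=s_{\pi+(1^m)}(U)$.
\item If $\pi$ has at most $m$ parts, the Haar mean of $s_\pi$ on $O(m)$ is $1$ when all parts of $\pi$ are even, and $0$ otherwise.
\end{itemize}
A hook $(q-l,1^l)$ therefore contributes to the Haar mean of $\det U\,\tr U^q$ only if it has exactly $m$ parts, all odd. That mean is thus $(-1)^{m-1}$ for $q\in\{m,m+2,\dots\}$, and $0$ for all other $q\ge1$.

For any integrable $F$, $\E_+F-\E_-F$ is twice the Haar mean of $(\det U)F$. By \eqref{eq:poisson}, $\tr S_U^{-1}=m+2\sum_{q\ge1}r^q\tr U^q$. Hence
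\[
m(\alpha_+-\alpha_-)=4(-1)^{m-1}\big(r^m+r^{m+2}+\cdots\big)=\frac{4(-1)^{m-1}r^m}{1-r^2}.\qedhere
\]
\end{proof}

\end{document}
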